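# The Optimal Smoothed Likelihood of Doctrinal Paradox

Claude

*Autonomous unpublished manuscript*

## Abstract

Deciding logically connected propositions one at a time can give an inconsistent outcome, the *doctrinal paradox*. Liu and Xia found the order of its smoothed likelihood under quota rules. They asked about general agendas and about smoothed impossibility theorems. We study how small the likelihood can be made by choosing the rule, as the number of agents grows. We consider proposition-wise rules that are *responsive* (they follow sufficiently one-sided electorates) and *diffuse* (every agent's low-degree influence vanishes).

Under resampling noise of any fixed rate in $(0,1)$, we prove a dichotomy for all agendas without constant or duplicate propositions. If the entailment graph is acyclic, a quota rule makes the paradox exponentially unlikely. Otherwise, every responsive diffuse rule has smoothed likelihood at least $1/4-o(1)$, and $1/4$ is the best universal constant. When a conclusion is determined by two or more premises, the best constant is $1/2$. In the low-noise limit these bounds hold without diffuseness. For agendas with no modular linear constraint and full-dimensional noise models, we give an exact minimax formula for the optimal likelihood.

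## 1 Introduction

In *judgement aggregation*, a group must take a position on several propositions that constrain one another. Suppose a board must approve a drug exactly when it finds the drug both safe and effective.

**Example 1 (Doctrinal paradox).** Each member of the board in Table 1 follows this requirement, but the majority outcome violates it. The margins are wide, so a little noise in the votes does not help.

| | Safe | Effective | Approve |
|---|---|---|---|
| 35% of agents | Y | N | N |
| 35% of agents | N | Y | N |
| 30% of agents | Y | Y | Y |
| Majority | Y | Y | N |

*Table 1: A paradox that survives noise.*

The paradox [13] leads to impossibility theorems for rules that treat each proposition separately [6, 15, 21]. Those theorems demand consistency on every profile. Liu and Xia [16], extending List [14], instead measured the probability of inconsistency when an adversary chooses the agents' opinions and independent noise perturbs them. They treated quota rules, with the stated aim of guiding the choice of a rule. Quota rules are only a small part of the design space, which leaves the following question.

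> ***How unlikely can the best rule make the paradox?***

**Our Model.** We use the smoothed framework of Xia [25]. An agenda is a set $X\subseteq\{0,1\}^m$ of consistent votes, and $\Pi$ is a set of distributions on $X$. The *max-smoothed likelihood* of the paradox under a rule $r$ with $n$ agents is
$$\mathrm{DP}_{\Pi,r}(n)=\sup_{\vec\pi\in\Pi^n}\ \Pr_{P\sim\vec\pi}\big(r(P)\notin X\big).$$
Rules are proposition-wise, and need not be monotone, anonymous or deterministic. We use two requirements, defined in Section 2.

- *Responsiveness* is a weak jury theorem. For example: if every agent supports a position with probability 99%, then a large group almost surely adopts it.
- *Diffuseness* says that no agent keeps a non-vanishing low-degree influence. Every anonymous rule is diffuse.

**Our Contributions.** The first result is a smoothed impossibility theorem with sharp constants.

**Theorem 1 (Smoothed impossibility, informal).** *Take an agenda without constant or duplicate propositions, and resampling noise of any rate in $(0,1)$. If the agenda's entailment graph is acyclic, a responsive quota rule has likelihood $\exp(-\Omega(n))$. Otherwise every responsive diffuse rule has likelihood at least $1/4-o(1)$. The bound is $1/2-o(1)$ for a conclusion determined by two or more premises. As the noise tends to zero with the responsiveness thresholds fixed, diffuseness can be dropped.*

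The second result finds the optimum itself.

**Theorem 2 (Optimal smoothed likelihood, informal).** *Suppose that the agenda obeys no modular linear constraint, every vote is possible under $\Pi$, and the marginals of $\Pi$ are full-dimensional. Then the optimal limiting likelihood over responsive diffuse rules is a minimax value over $m$ functions of one real variable. An anonymous rule attains it.*

In the two classical cases, the optimum equals what fair coins would achieve. Under resampling noise and mild responsiveness, it is exactly $1/2$ for the agenda of Example 1. For neutral rules that rank $k$ alternatives, the infimum over responsiveness thresholds is $1-k!/2^{\binom k2}$.

These results address the three questions that close [16]: general agendas, removing strict positivity, and smoothed impossibility. Strict positivity of $\Pi$ is not assumed in any of our lower bounds.

**Proof techniques.** The noise in the votes on different propositions is correlated, and a rule might use it to coordinate its decisions. We show that the adversary can destroy this coordination by changing each agent's distribution arbitrarily little. The main new tool is a *flattening lemma*, which makes all low-order derivatives of a low-influence function nearly vanish on average.

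**Related Work and Discussions.** Quantitative impossibility theorems for a single i.i.d. distribution were proved by Nehama [19] and by Filmus, Lifshitz, Minzer and Mossel [8]. Alekseev and Filmus [1] extended them to all Boolean agendas; see also [7]. These theorems show that a rule with sufficiently small paradox probability is close to a consistent rule. They do not find the optimal probability, and our theorems do not recover their structural conclusions.

The closest sharp result concerns three alternatives under uniformly random votes. Kalai's formula [12] and the Majority Is Stablest theorem [18] show that majority is optimal among neutral low-influence rules, with paradox probability about $0.088$. By Corollary 4, the optimum jumps to $1/4$ once the adversary sets each vote with any fixed positive probability. Xia [26] proved smoothed impossibilities for other voting axioms. Flanigan, Halpern and Psomas [9] discuss a smoothed Arrow theorem in a different, per-profile formulation.

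The entailment graph comes from Nehring and Puppe [20, 21], and the consistency criterion for quotas from [5, 20]. We use an inverse theorem of Bhangale, Khot, Liu and Minzer [2] and the regularity lemma of Jones [10]. The flattening proof borrows the decomposition of polynomials into products and eigenregular parts from De and Servedio [3]. It also uses the asymptotic normality of such parts [4, 22, 23], which we reprove in the form needed.

## 2 Preliminaries

**Agendas and profiles.** Propositions are indexed by $i\in[m]$ and agents by $j\in[n]$. Throughout, *no proposition is constant on $X$, and no two are equal or complementary on $X$.* Hence the projection $X_I$ to any pair $I$ of propositions has at least three elements. A profile is $P\in X^n$, and $P^i\in\{0,1\}^n$ lists the votes on proposition $i$.

**Rules.** A rule consists of functions $r_i:\{0,1\}^n\to[0,1]$, $i\in[m]$, for each $n$ in an infinite set. It accepts proposition $i$ with probability $r_i(P^i)$, independently over $i$. It is *deterministic* if all values are $0$ or $1$, and *anonymous* if each $r_i$ is symmetric. A *quota rule* compares the share of yes votes on each proposition with a fixed number.

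We identify a function $g$ on $\{0,1\}^n$ with its multilinear extension. Thus $g(y)$, for $y\in[0,1]^n$, is its mean on independent bits with biases $y_j$. We write $\partial_S=\prod_{j\in S}\partial_j$, and $\mathbf 1$ for the all-ones vector.

**Noise models.** For a distribution $\pi$ on $X$, let $p(\pi)=\mathbb E_{x\sim\pi}\,x$ be its vector of marginals. Let $\mathrm{CH}$ denote the convex hull, and put $K=p(\mathrm{CH}(\Pi))$. By multilinearity, $\mathrm{DP}_{\Pi,r}(n)$ is unchanged if the adversary may choose $\vec\pi$ at random from $\mathrm{CH}(\Pi)^n$.

We call $\Pi$ *rich* if every $x\in X$ has positive probability under some member of $\Pi$, and $K$ has nonempty interior. It is *strictly positive* if all probabilities $\pi(x)$, $\pi\in\Pi$, are bounded below by a positive constant.

*Resampling noise* of rate $\sigma\in(0,1)$ is $\Pi_\sigma=\{\pi_x:x\in X\}$. Here $\pi_x$ keeps the ground truth $x$ with probability $1-\sigma$ and otherwise draws uniformly from $X$. Let $u$ be the marginal vector of the uniform distribution. A *ground-truth share* $s\in[0,1]$ for proposition $i$ corresponds to the marginal $\sigma u_i+(1-\sigma)s$.

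**Definition 1 (Responsive rules).** Let $0<a_i\le b_i<1$. A rule is *$(a,b)$-responsive* if, for every $i$ and $\beta>0$, as $n\to\infty$,
$$r_i\to0\ \text{ uniformly on }[0,a_i-\beta]^n,\qquad r_i\to1\ \text{ uniformly on }[b_i+\beta,1]^n.$$
For $\gamma\in(0,\frac12]$, the rule is *$\gamma$-responsive under $\Pi_\sigma$* if this holds when $a_i$ and $b_i$ correspond to the ground-truth shares $\gamma$ and $1-\gamma$.

A smaller $\gamma$ is a weaker requirement. Constant rules, dictatorships and the unanimity rule are not responsive.

**Definition 2 (Diffuse rules).** Put
$$\mathrm{Inf}^D(g;t)=\max_j\sum_{S\ni j,\ |S|\le D}\big(\partial_Sg(t\mathbf 1)\big)^2 .$$
A rule is *diffuse* if $\mathrm{Inf}^D(r_i;t)\to0$ for every fixed $i$, $D$ and $t\in(0,1)$.

The $t$-biased Fourier coefficients of $g$ are $\hat g(S)=(t(1-t))^{|S|/2}\partial_Sg(t\mathbf 1)$, so this is the usual condition on low-degree influences [24]. It holds if every agent's probability of being pivotal vanishes. By Parseval's identity, it also holds if each $r_i$ is invariant under a transitive group of permutations of the agents.

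We use hypercontractivity in the following form [24, Chapters 9–10]. A polynomial of degree at most $d$ in independent bits with biases in $[\alpha,1-\alpha]$ satisfies $\|g\|_s\le C(s,d,\alpha)\|g\|_2$ for every finite $s$.

## 3 Characterization of the Optimal Smoothed Likelihood

**Intuition.** Suppose that, in some context, accepting $\ell$ commits the group to accepting $\ell'$. The adversary can hold the context fixed and raise the support for $\ell$ and $\ell'$ together. To stay consistent, the rule must switch on $\ell'$ before it switches on $\ell$.

If these requirements have no cycle, staggered quotas meet all of them. If they have a cycle, then at some moment some $\ell$ is accepted with probability at least $1/2$ while its consequence $\ell'$ is rejected with probability at least $1/2$. This would give $1/4$ if the two decisions were independent. They are not, because they depend on the same noise. The difficulty is to make them independent for an arbitrary diffuse rule.

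**Definition 3 (Entailment graph).** A *literal* is a proposition or its negation. A set of literals on distinct propositions is *inconsistent* if no vote in $X$ satisfies all of them. The *entailment graph* has an edge $\ell\to\ell'$ whenever $\ell$ and $\neg\ell'$ are distinct members of a minimal inconsistent set.

**Definition 4 (Conditions $\kappa_1$ to $\kappa_3$).**

- $\kappa_1$: The entailment graph has no directed cycle.
- $\kappa_2$: Some $x,x'\in X$ differ in exactly two propositions, and neither of the two vectors between them lies in $X$.
- $\kappa_3$: The differences $x-x'$, for $x,x'\in X$, generate the group $\mathbb Z^m$.

Condition $\kappa_3$ says that the votes satisfy no nontrivial linear equation modulo any integer.

**Example 2.** If the only constraint is that at most $k$ of $m$ projects are funded, every edge goes from a positive literal to a negative one. So $\kappa_1$ holds.

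For rankings of three alternatives, $a\succ b$ and $a\succ c$ entail each other in suitable contexts, so $\kappa_1$ fails. Here $\kappa_2$ fails as well.

In Example 1, the votes $(1,1,1)$ and $(0,1,0)$ witness $\kappa_2$. In general $\kappa_2$ excludes $\kappa_1$. Each intermediate vector contains a minimal inconsistent set involving both propositions, and these two sets give a cycle of length two.

**Theorem 1 (Smoothed impossibility).** *Let $X$ be an agenda. Put $c=1/2$ if $\kappa_2$ holds and $c=1/4$ otherwise.*

1. *Suppose $\kappa_1$ holds. There is $\gamma>0$ such that, for every $\sigma\in(0,1)$, some quota rule $r$ is $\gamma$-responsive under $\Pi_\sigma$ and has $\mathrm{DP}_{\Pi_\sigma,r}(n)\le\exp(-\Omega(n))$.*

2. *Suppose $\kappa_1$ fails. Let $\sigma\in(0,1)$, $\gamma\in(0,\frac12]$ and $\mathrm{CH}(\Pi)\supseteq\Pi_\sigma$. Every diffuse rule $r$ that is $\gamma$-responsive under $\Pi_\sigma$ satisfies*
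$$\liminf_n\mathrm{DP}_{\Pi,r}(n)\ge c.$$

3. *Suppose $\kappa_1$ fails. For all thresholds $(a,b)$ and $\varepsilon>0$ there is $\sigma_0>0$ with the following property. If for each $x\in X$ some $\pi\in\Pi$ has $\pi(x)\ge1-\sigma_0$, then every $(a,b)$-responsive rule $r$, diffuse or not, satisfies $\liminf_n\mathrm{DP}_{\Pi,r}(n)\ge c-\varepsilon$.*

To state the exact optimum, let
$$\varphi(q)=\sum_{x\in\{0,1\}^m\setminus X}\ \prod_i q_i^{x_i}(1-q_i)^{1-x_i}.$$
This is the probability that independent coins with biases $q_i$ give an inconsistent outcome. Let $\mathcal G_\beta$ be the set of tuples of continuous *response curves* $G_i:[0,1]\to[0,1]$ with $G_i=0$ on $[0,a_i-\beta]$ and $G_i=1$ on $[b_i+\beta,1]$. Define
$$\theta=\sup_{\beta>0}\ \inf_{G\in\mathcal G_\beta}\ \sup_{p\in K}\ \varphi\big(G_1(p_1),\dots,G_m(p_m)\big).$$

**Theorem 2 (Optimal smoothed likelihood).** *Suppose that $\kappa_3$ holds and $\Pi$ is rich. Every diffuse $(a,b)$-responsive rule $r$ satisfies*
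$$\liminf_n\mathrm{DP}_{\Pi,r}(n)\ge\theta.$$
*Some anonymous $(a,b)$-responsive rule satisfies $\mathrm{DP}_{\Pi,r}(n)\to\theta$. If $\Pi$ is strictly positive, this rule can be taken deterministic.*

Under these hypotheses, the optimum depends on the noise model only through its set of marginals $K$.

### 3.1 Applications of Theorems 1 and 2

The first application is the setting of [16].

**Corollary 3 (Doctrinal paradox).** *Let $X=\{(w,f(w)):w\in\{0,1\}^k\}$, where $f$ depends on at least two premises.*

1. *Parts 2 and 3 of Theorem 1 hold with $c=1/2$.*
2. *Suppose that $f$ is not affine over $\mathbb F_2$, $\Pi$ is rich, and the conclusion's marginal takes values below $a_{k+1}$ and above $b_{k+1}$ on $K$. Then Theorem 2 applies and $\theta\ge1/2$.*
3. *Let $f$ be the conjunction. Among diffuse rules that are $\gamma$-responsive under $\Pi_\sigma$, the optimal limiting likelihood under $\Pi_\sigma$ is $1/2$ if $\gamma<1/(k+1)$, and $1$ if $\gamma>1/(k+1)$.*

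For Example 1, an optimal rule is simple. Apart from narrow transition zones, it accepts each premise only on a supermajority. It decides the conclusion by a supermajority if either side has one, and by a fair coin otherwise.

For the second application, let $X$ be the set of rankings of $k\ge3$ alternatives, with one proposition per pair. Proposition-wise aggregation is then Arrow's independence axiom. Call a rule *neutral* if $r_i(\mathbf 1-y)=1-r_i(y)$ for all $i$ and $y$. This follows from the usual neutrality axiom.

**Corollary 4 (Condorcet's paradox).** *Put $c_k=1-k!/2^{\binom k2}$.*

1. *Suppose $\Pi$ is rich and $\frac12\mathbf 1$ is interior to $K$, as holds for every $\Pi_\sigma$. Every diffuse neutral rule has $\liminf_n\mathrm{DP}_{\Pi,r}(n)\ge c_k$.*
2. *For every $\varepsilon>0$ there is $\gamma>0$ such that, for every $\sigma\in(0,1)$, some anonymous neutral randomized rule is $\gamma$-responsive under $\Pi_\sigma$ and has $\limsup_n\mathrm{DP}_{\Pi_\sigma,r}(n)\le c_k+\varepsilon$.*

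Since $c_3=1/4$, the two corollaries show that neither constant in part 2 of Theorem 1 can be increased.

### 3.2 Proof Sketch of Theorems 1 and 2

All random choices made by the adversary below have finite support.

**Step 1: Flattening.** Consider a random pair $(g,y)$ with $g:\{0,1\}^n\to[0,1]$ and $y\in[0,1]^n$. Call it *$(d,\varepsilon)$-flat* if
$$\sum_{1\le|S|\le d}\big(\mathbb E\,\partial_Sg(y)\big)^2\le\varepsilon^2.$$
The expectation is inside the square, so mixtures of flat pairs are flat.

**Lemma 5 (Flattening).** *For all $d$, $\varepsilon>0$ and $\rho\in(0,\frac12]$ there are $D$ and $\tau>0$ such that the following holds for every $n$. If $t\in[\rho,1-\rho]$ and $g:\{0,1\}^n\to[0,1]$ has $\mathrm{Inf}^D(g;t)\le\tau$, then $(g,y)$ is $(d,\varepsilon)$-flat for some random $y\in[t-\rho,t+\rho]^n$.*

For majority, one can add the same random shift to all biases, spread over a range much larger than $n^{-1/2}$. A general $g$ may depend on higher-degree statistics that such a shift does not move. Appendix A constructs shifts for those as well.

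**Step 2: Decorrelation.** The adversary flattens each proposition independently.

**Lemma 6 (Decorrelation).** *Let $I\subseteq[m]$, and suppose the differences of $X_I$ generate $\mathbb Z^I$. For all $\alpha,\varepsilon>0$ there are $d$ and $\varepsilon_1,\rho_0>0$ such that the following holds for every $n$.*

*Let $\pi$ be a distribution on $X$ with all probabilities at least $\alpha$. Let $(g_i,y^i)$, $i\in I$, be independent $(d,\varepsilon_1)$-flat pairs. For each realization, let $\pi_1,\dots,\pi_n$ be distributions on $X$ with $\|\pi_j-\pi\|_1\le\rho_0$ and $p_i(\pi_j)=y^i_j$ for $i\in I$. Draw $P\sim\vec\pi$, and then draw independent bits with means $g_i(P^i)$. The overall law of these bits is within total variation distance $\varepsilon$ of independent bits with means $\mathbb E\,g_i(y^i)$.*

**Step 3: Response curves.** We flatten $r_i$ at each point of a fine grid of biases and interpolate. This gives a continuous curve $G_i$ that does not depend on what the adversary does to the other propositions. By Step 2, the adversary can make the rule behave like independent coins with biases $G_i(p_i)$ (Appendix B).

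Applying this to all propositions gives Theorem 2 (Appendix C). Applying it to pairs gives Theorem 1 (Appendix D). Pairs always satisfy the hypothesis of Lemma 6, so Theorem 1 does not need $\kappa_3$. The corollaries are proved in Appendix E.

## 4 Conclusions and Future Work

Under resampling noise, responsive diffuse rules can make the paradox vanish, for some responsiveness threshold, exactly when the entailment graph is acyclic. Quota rules suffice in that case. On every other agenda, the limiting likelihood is at least $1/4$.

Several questions remain. What replaces $\theta$ when $\kappa_3$ fails, so that modular vote counts can coordinate the decisions? What is the optimum at a fixed noise rate when influential agents are allowed? Is $c_k$ optimal for responsive rules without neutrality when $k\ge4$? Our lower bounds are asymptotic, and useful rates in $n$ are also open.

## Appendix A. Proof of Lemma 5

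**Step 1: An algebra of shifts.** For multilinear polynomials $Q=\sum_SQ_Sz^S$, put $\langle Q,F\rangle=\sum_SQ_SF_S$. This is the $L^2$ inner product for uniform $\xi\in\{\pm1\}^n$, and $\|\cdot\|$ denotes its norm.

Define a bilinear product by $z^S\diamond z^T=z^{S\cup T}$ if $S\cap T=\emptyset$, and $0$ otherwise. With $Q(\partial)=\sum_SQ_S\partial_S$, we have $\langle Q\diamond Q',F\rangle=\langle Q,Q'(\partial)F\rangle$. Cauchy–Schwarz gives
$$\|Q\diamond Q'\|^2\le2^{\deg Q+\deg Q'}\|Q\|^2\|Q'\|^2.\tag{1}$$

Define the norm
$$|Q|_\rho=\sup\{\langle Q,F\rangle:\ F\text{ multilinear},\ |F|\le1\text{ on }[-\rho,\rho]^n\}.$$
It is nonincreasing in $\rho$ and satisfies
$$|Q|_\rho\le\rho^{-\deg Q}\|Q\|\quad(\rho\le1),\qquad |Q\diamond Q'|_{\rho+\rho'}\le|Q|_\rho\,|Q'|_{\rho'}.\tag{2}$$
The first inequality follows from $\sum_S\rho^{2|S|}F_S^2=\mathbb E\,F(\rho\xi)^2\le1$. For the second, let $|F|\le1$ on the cube of radius $\rho+\rho'$. Then $Q'(\partial)F(z)=\langle Q',F(z+\cdot)\rangle$ is bounded by $|Q'|_{\rho'}$ on the cube of radius $\rho$.

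For a random $v\in[-\rho,\rho]^n$, put $W_v=\sum_S\mathbb E[v^S]z^S$. For independent $v$ and $v'$,
$$\langle Q\diamond W_v,F\rangle=\mathbb E\,[Q(\partial)F(v)],\qquad|W_v|_\rho\le1,\qquad W_{v+v'}=W_v\diamond W_{v'}.\tag{3}$$

Call a polynomial *$C$-bounded* if its degree and norm are at most $C$. Call it *$C$-local* if, in addition, some set of at most $C$ variables meets all its monomials. Call $Q$ *$(\varepsilon,\rho,C)$-removable* if
$$|Q\diamond W_v-L|_\rho\le\varepsilon$$
for some $C$-local $L$ and some random $v\in[-\rho,\rho]^n$ with $W_v$ being $C$-bounded.

**Claim.** *For all $d$, $\varepsilon>0$ and $\rho\in(0,1]$ there is $C$, independent of $n$, such that every $Q$ with $Q_\emptyset=0$, $\deg Q\le d$ and $\|Q\|\le1$ is $(\varepsilon,\rho,C)$-removable.*

We use two consequences of (1)–(3).

*Sums.* If $Q_k$ is $(\varepsilon_k,\rho_k,C)$-removable for $k\le N$, then $\sum Q_k$ is $(\sum\varepsilon_k,\sum\rho_k,C')$-removable, with $C'=C'(C,N)$. To see this, add independent copies of the shifts $v_k$. Then multiply each error $Q_k\diamond W_{v_k}-L_k$ by the $\diamond$-product of the other $W$'s.

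*Products.* If $A$ is $(\varepsilon,\rho,C)$-removable with $\rho\le1$, and $\deg B\le d$ and $\|B\|\le1$, then $A\diamond B$ is $(\varepsilon\rho^{-d},2\rho,C')$-removable, with $C'=C'(C,d)$. Use the same shift and the local polynomial $L\diamond B$.

**Step 2: Regular polynomials are nearly Gaussian.** A *test* of degree $d$ is a product $A\diamond B$ of homogeneous polynomials of norm $1$ whose degrees sum to $d$, where either $1\le\deg A<d$ or $A$ is a single variable. A homogeneous $Q$ of degree $d$ is *$\eta$-regular* if $|\langle Q,Z\rangle|\le\eta$ for every test $Z$.

Let $Q$ be $\eta$-regular with $\|Q\|=1$ and $\eta\le1$. Implied constants below depend on $d$ and on the fixed univariate polynomials that appear, but never on $n$ or $Q$. The tests with $A=z_j$ give $\|\partial_jQ\|\le\eta$. Consider
$$\Gamma=\sum_j(\partial_jQ(\xi))^2=\sum_{S,T}|S\cap T|\,Q_SQ_T\,\xi^{S\triangle T}.$$
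The terms with $S=T$ sum to $d$.

For $1\le s<d$, let $M_s$ be the matrix with rows indexed by $(d-s)$-sets $U$ and columns by $s$-sets $V$. Its entry is $Q_{U\cup V}$ if $U\cap V=\emptyset$, and $0$ otherwise. Regularity gives $\|M_s\|_{\rm op}\le\eta$, and $\|M_s\|_F^2\le2^d$. The terms of $\Gamma$ with $|S\cap T|=s$ sum to
$$s\sum_{U\cap U'=\emptyset}(M_sM_s^{\mathsf T})_{U,U'}\,\xi^{U\cup U'}.$$
This has norm $O(\|M_sM_s^{\mathsf T}\|_F)=O(\eta)$. Hence $\|\Gamma-d\|=O(\eta)$.

For a univariate polynomial $G$, identify $G(Q)$ with the multilinear polynomial that agrees with it on $\{\pm1\}^n$. On that cube, Taylor's formula gives
$$\partial_j[G(Q)]=G'(Q)\,\partial_jQ+O\big(|\partial_jQ|^2(1+|Q|+|\partial_jQ|)^{\deg G}\big).$$
Multiply two such identities, sum over $j$, and take expectations. By Hölder's inequality and hypercontractivity, the error terms total $O(\sum_j\|\partial_jQ\|^3)=O(\eta)$. So for fixed polynomials $G$ and $H$,
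$$\sum_S|S|\,G(Q)_S\,H(Q)_S=\mathbb E[G'(Q)H'(Q)\Gamma]+O(\eta)=d\,\mathbb E[G'(Q)H'(Q)]+O(\eta).\tag{4}$$
Taking $G(x)=x^k$ and $H(x)=x$ gives $\mathbb E\,Q^{k+1}=k\,\mathbb E\,Q^{k-1}+O(\eta)$. Thus each moment of $Q$ is within $O(\eta)$ of the standard Gaussian moment.

Let $\mathrm{He}_k$ be the monic Hermite polynomials for the standard Gaussian. Then $\|\mathrm{He}_k(Q)\|^2=k!+O(\eta)$. Since $\mathrm{He}_k'=k\,\mathrm{He}_{k-1}$, equation (4) gives
$$\sum_S|S|\,\mathrm{He}_k(Q)_S^2=dk\cdot k!+O(\eta).$$
Hence $\sum_S(dk-|S|)\,\mathrm{He}_k(Q)_S^2=O(\eta)$. The polynomial $\mathrm{He}_k(Q)$ has degree at most $dk$, and its part of degree $dk$ is $Q^{\diamond k}$. Therefore $\|\mathrm{He}_k(Q)-Q^{\diamond k}\|=O(\sqrt\eta)$.

By (1), it follows that $\|Q\diamond\mathrm{He}_k(Q)-\mathrm{He}_{k+1}(Q)\|=O(\sqrt\eta)$. Since $\mathrm{He}_{k+1}=x\,\mathrm{He}_k-\mathrm{He}_k'$, linearity gives, for every fixed $H$,
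$$\big\|Q\diamond H(Q)-\big(QH(Q)-H'(Q)\big)\big\|=O(\sqrt\eta).\tag{5}$$

**Step 3: Regular polynomials are removable.** We first show that for each $\delta>0$ there is a univariate polynomial $\psi$ with $\|\psi\|=1$ and $\|x\psi-2\psi'\|\le\delta$ in Gaussian $L^2$.

Let $e_k=\mathrm{He}_k/\sqrt{k!}$, so that $xe_k-2e_k'=\sqrt{k+1}\,e_{k+1}-\sqrt k\,e_{k-1}$. Put $w_0=1$ and $w_{k+1}=w_k\sqrt{(2k+1)/(2k+2)}$. For even $R$, let $\psi_0=\sum_{k<R}w_k(1-k/R)e_{2k}$. Then
$$\|x\psi_0-2\psi_0'\|^2=\sum_{k<R}\frac{(2k+1)w_k^2}{R^2}\le\frac2R\sum_{k<R}w_k^2.$$
Since $w_k$ decreases, $\|\psi_0\|^2\ge\frac18\sum_{k<R}w_k^2$. So we may take $\psi=\psi_0/\|\psi_0\|$ with $R\ge16/\delta^2$.

Now let $H=\psi^2$ and $h=H(Q)/\mathbb E\,H(Q)$. By Step 2, $\mathbb E\,H(Q)=1+O(\eta)$, so for small $\eta$ the function $h$ is a probability density on $\{\pm1\}^n$. Draw $\xi'$ with density $h$ and put $v=\rho\xi'$. The coefficients of $W_v$ are $\rho^{|S|}h_S$, so its degree and norm are bounded independently of $n$.

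By homogeneity of $Q$, we have $\langle Q\diamond W_v,F\rangle=\rho^{-d}\,\mathbb E[(Q\diamond h)(\xi)F(\rho\xi)]$. Also $xH-H'=\psi\cdot(x\psi-2\psi')$. Equation (5), Cauchy–Schwarz and the moment estimates now give
$$|Q\diamond W_v|_\rho\le\rho^{-d}\,\mathbb E|Q\diamond h|\le\rho^{-d}\big(\delta+O(\sqrt\eta)\big).$$

Choose $\delta$ small and then $\eta$ small. We conclude that for all $d,\varepsilon,\rho$ there are $\eta$ and $C$ such that every $\eta$-regular $Q$ of norm $1$ is $(\varepsilon,\rho,C)$-removable. The same holds for norm at most $1$, after replacing $\eta$ by $\eta\min\{1,\varepsilon\rho^d\}$. Indeed, if $\|Q\|\le\varepsilon\rho^d$, use $v=0$ and (2). Otherwise normalize $Q$.

**Step 4: Proof of the Claim.** We induct on $d$. By the rule for sums, we may assume that $Q$ is homogeneous of degree $d$. Choose $\eta$ from Step 3 for the parameters $(\varepsilon/2,\rho/2)$.

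While the current polynomial has inner product more than $\eta$ with some test $Z$, subtract $\eta2^{-d}Z$ from it. Since $\|Z\|^2\le2^d$, each step lowers the squared norm by at least $\eta^22^{-d}$. Tests are closed under negation. So after at most $N=\lceil2^d/\eta^2\rceil$ steps, $Q$ is written as an $\eta$-regular polynomial of norm at most $1$ plus at most $N$ tests with coefficients in $[0,1]$.

Each test $A\diamond B$ is $(\varepsilon/2N,\rho/2N,C)$-removable for a suitable $C$. If $A$ is a variable, the test is itself local. Otherwise, apply the induction hypothesis to $A$ and use the rule for products. The rule for sums proves the Claim.

**Step 5: One shift for all derivatives.** Take an integer $C$ from the Claim for $(d,\varepsilon/2,\rho)$. Put $D=C$, $\tau=\varepsilon^2/(4C^3)$ and $F(z)=g(t\mathbf 1+z)$. Then $|F|\le1$ on $[-\rho,\rho]^n$, and every $C$-local $L$ satisfies
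$$|\langle L,F\rangle|\le C\sqrt{C\tau}=\varepsilon/2.$$
By (3), every $Q$ as in the Claim therefore has a shift $v$ with $|\mathbb E\,Q(\partial)F(v)|\le\varepsilon$.

As the law of $v$ on $[-\rho,\rho]^n$ varies, the vectors $(\mathbb E\,\partial_SF(v))_{1\le|S|\le d}$ form a compact convex set. Let $w$ be its point of least norm. If $w\ne0$, every point of the set has inner product at least $\|w\|$ with $w/\|w\|$. Taking $Q$ with coefficient vector $w/\|w\|$ shows that $\|w\|\le\varepsilon$. A shift $v$ realizing $w$ gives the required $y=t\mathbf 1+v$. ∎

## Appendix B. Decorrelation and Response Curves

For a function of independent bits, write $T_\lambda$ for the noise operator, which multiplies $\hat g(S)$ by $\lambda^{|S|}$. Put $\mathrm{Stab}_\lambda(g)=\sum_S\lambda^{|S|}\hat g(S)^2$.

**Fact ([2, Theorem 1]).** *Let $\mu$ be uniform on a subset of $\{0,1\}^I$ whose differences generate $\mathbb Z^I$. For each $\zeta>0$ there is $\delta\in(0,1)$ such that, for all $n$ and all $g_i:\{0,1\}^n\to[-1,1]$, if $|\mathbb E_{P\sim\mu^n}\prod_ig_i(P^i)|\ge\zeta$, then $\mathrm{Stab}_{1-\delta}(g_i)\ge\delta$ for every $i$.*

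The hypothesis in [2] is that $\mu$ has no Abelian embedding. For bits, an embedding gives a nonzero homomorphism on $\mathbb Z^I$ that vanishes on all differences, so there is none. The theorem is stated there for large $n$, and dummy variables extend it to all $n$. Theorem 1 uses only $|I|=2$, which is already covered by [17, Lemma 6.2].

### B.1 Proof of Lemma 6

Replacing $g_i$ by $1-g_i$ preserves flatness. It therefore suffices to make $\mathbb E\prod_ig_i(P^i)-\prod_i\mathbb E\,g_i(y^i)$ arbitrarily small. We require $\rho_0\le\alpha/2$. In Steps 1 and 2, fix a realization of the pairs.

**Step 1: Reduction to bounded degree.** Let $\mu$ be uniform on $X_I$, with marginals $\mu_i\in(0,1)$. Write the projection of $\pi_j$ as $\frac\alpha2\mu+(1-\frac\alpha2)\nu_j$. Reveal which agents use $\nu_j$, together with their votes, and apply the Fact to the remaining agents. For any $[-1,1]$-valued functions $f_i$ and any $k\in I$, this gives
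$$\Big|\mathbb E\prod_if_i(P^i)\Big|\le\zeta+\delta^{-1}\,\mathbb E\,\mathrm{Stab}_{1-\delta}(f_k\text{ restricted}).$$

The last expectation equals $\mathbb E\,f_k(z)f_k(z')$, where the pairs $(z_j,z'_j)$ are independent over $j$. Each pair is a mixture of i.i.d. pairs, has marginal bias $y^k_j$, and disagrees with probability $\alpha\delta\mu_k(1-\mu_k)$. Its correlation therefore lies in $[0,1-\delta']$, for some $\delta'>0$ depending only on $X,\alpha,\delta$. So the expectation is at most $\mathrm{Stab}_{1-\delta'}(f_k)$, computed with biases $y^k$.

For $f_k=g_k-T_\lambda g_k$, this is at most $\sup_{s\ge0}(1-\delta')^s(1-\lambda^s)^2$, which tends to $0$ as $\lambda\to1$. Choose $\zeta$ small and then $\lambda<1$ close to $1$. We may then replace the $g_i$, one at a time, by the $[0,1]$-valued functions $T_\lambda g_i$, with arbitrarily small total error.

Next replace the $T_\lambda g_i$, one at a time, by their parts $\tilde g_i$ of degree at most $d_i$. By Cauchy–Schwarz, step $i$ has error at most $\lambda^{d_i}\|\prod_{k<i}\tilde g_k\|_2$. By Hölder's inequality and hypercontractivity, this norm is bounded in terms of $m$, $\alpha$ and the earlier $d_k$. Choosing the $d_i$ successively makes the total error arbitrarily small. Put $d=\max_id_i$. None of these choices depends on $\rho_0$ or $\varepsilon_1$.

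**Step 2: A fixed multilinear form.** We have
$$\tilde g_i(z)=\sum_{|S|\le d_i}w^i_S\prod_{j\in S}(z_j-y^i_j),\qquad w^i_S=\lambda^{|S|}\partial_Sg_i(y^i).$$
Parseval's identity gives $\|w^i\|\le(4/\alpha)^{d/2}$.

For $A\subseteq I$, put $c_j(A)=\mathbb E_{x\sim\pi_j}\prod_{i\in A}(x_i-y^i_j)$, and let $c(A)$ be the corresponding central moment of $\pi$. These numbers lie in $[-1,1]$, equal $1$ for $A=\emptyset$, and vanish for singletons. They satisfy $|c_j(A)-c(A)|\le(m+1)\rho_0$.

For a tuple $(S_i)_{i\in I}$, let $A_j=\{i:j\in S_i\}$. Call the tuple *paired* if no $A_j$ is a singleton. Then
$$\mathbb E\prod_i\tilde g_i(P^i)=\sum_{\text{paired}}\ \prod_iw^i_{S_i}\prod_jc_j(A_j).\tag{6}$$

For any coefficient vectors of degree at most $d$,
$$\sum_{\text{paired}}\ \prod_i|w^i_{S_i}|\le C(d,m)\prod_i\|w^i\|.\tag{7}$$
To prove this, let the $Y_j$ be independent, equal to $2$ with probability $1/3$ and $-1$ otherwise. Then $\mathbb EY_j=0$ and $\mathbb EY_j^s\ge1$ for $s\ge2$. The left side of (7) is thus at most $\mathbb E\prod_i\sum_S|w^i_S|Y^S$. Hölder's inequality and hypercontractivity give the bound.

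In each term of (6), at most $md$ of the sets $A_j$ are nonempty. By (7), replacing every $c_j$ by $c$ changes (6) by $O_{d,m,\alpha}(\rho_0)$. The result is a multilinear form $\mathcal B((w^i)_{i\in I})$. It has norm at most $C(d,m)$, and its coefficients do not depend on the realization.

**Step 3: Averaging.** The vectors $w^i$ are independent, so $\mathbb E\,\mathcal B((w^i)_i)=\mathcal B((\mathbb Ew^i)_i)$. By flatness, the entries of $\mathbb Ew^i$ at nonempty sets have total norm at most $\varepsilon_1$. Its entry at $\emptyset$ is $\mathbb E\,g_i(y^i)$. Hence
$$\mathbb E\,\mathcal B=\prod_i\mathbb E\,g_i(y^i)+O_{d,m,\alpha}(\varepsilon_1).$$
Taking $\rho_0$ and $\varepsilon_1$ small completes the proof. ∎

### B.2 Response curves

Write $\mathcal C=\mathrm{CH}(\Pi)$. Call $I\subseteq[m]$ *free* if the differences of $X_I$ generate $\mathbb Z^I$ and $p_I(\mathcal C)$ has nonempty interior in $\mathbb R^I$. The next lemma allows a different function at each grid point. This is needed only for part 3 of Theorem 1.

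**Lemma 7 (Response curves).** *Suppose every vote has positive probability under some member of $\Pi$. For $\beta,\varepsilon\in(0,1)$ there are a finite $T\subset(0,1)$, an integer $D$ and $\tau>0$ such that the following holds for every $n$.*

*Call a family $(g_t)_{t\in T}$ of $[0,1]$-valued functions* admissible *if $\mathrm{Inf}^D(g_t;t)\le\tau$ for all $t\in T$. To each proposition and admissible family one can assign a continuous $G:[0,1]\to[0,1]$ such that:*

*(a) $G(p)$ is an average of values $g_t(y)$ with $y\in[0,1]^n$ and $\|y-p\mathbf 1\|_\infty\le\beta$.*

*(b) Let $\pi\in\mathcal C$, let $I$ be free, and let $(g^i_t)_t$ be admissible with curve $G_i$ for each $i\in I$. There are jointly random $(t_i)_{i\in I}\in T^I\cap p_I(\mathcal C)$ and $\vec\pi\in\mathcal C^n$, with all $\|\pi_j-\pi\|_1\le\beta$, having this property. If we draw $P\sim\vec\pi$ and then independent bits with means $g^i_{t_i}(P^i)$, their overall law is within total variation distance $\varepsilon$ of independent bits with means $G_i(p_i(\pi))$.*

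*Proof.* Fix $\pi^*$ in the relative interior of $\mathcal C$. It has full support. Put $\omega=\beta/4$ and $\alpha=\omega\min_x\pi^*(x)$. For $\pi\in\mathcal C$, let $\tilde\pi=(1-\omega)\pi+\omega\pi^*$. All its probabilities are at least $\alpha$, and $\|\tilde\pi-\pi\|_1\le\beta/2$. Take $d,\varepsilon_1,\rho_0$ from Lemma 6, valid for all free $I$.

For free $I$, the map $p_I$ sends the direction space of $\mathcal C$ onto $\mathbb R^I$. Let $\Lambda_I$ be a linear right inverse. Choose $\rho\le\min\{\alpha/2,\beta/4\}$ so small that, whenever $\|w\|_\infty\le2\rho$,
$$\pi^*+\Lambda_Iw/\omega\in\mathcal C\qquad\text{and}\qquad\|\Lambda_Iw\|_1\le\min\{\rho_0,\beta/2\}.$$
For such $w$, convexity gives $\tilde\pi+\Lambda_Iw\in\mathcal C$.

Let $T$ consist of the multiples of $\rho$ in $[\alpha/2,1-\alpha/2]$. Take $D,\tau$ from Lemma 5 for $(d,\varepsilon_1,\rho)$. For an admissible family, fix a flat pair $(g_t,y_t)$ for each $t\in T$, as given by that lemma.

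Given a proposition $i$ and $p\in[0,1]$, put $\tilde p=(1-\omega)p+\omega p_i(\pi^*)\in[\alpha,1-\alpha]$. Round $\tilde p$ randomly to an adjacent point $t\in T$, so that $\mathbb E\,t=\tilde p$. The mixture $(g_t,y_t)$ is $(d,\varepsilon_1)$-flat. Define $G(p)=\mathbb E\,g_t(y_t)$. This function is continuous and piecewise linear. Property (a) holds because $\omega+2\rho\le\beta$.

For (b), make these choices independently for $i\in I$ at $p=p_i(\pi)$, obtaining $t_i$ and $y^i$. Put
$$\pi_j=\tilde\pi+\Lambda_I\big((y^i_j-p_i(\tilde\pi))_{i\in I}\big).$$
Then $\pi_j\in\mathcal C$, $\|\pi_j-\pi\|_1\le\beta$ and $p_i(\pi_j)=y^i_j$. The same formula with $t_i$ in place of $y^i_j$ shows that $(t_i)_i\in p_I(\mathcal C)$. Apply Lemma 6 with center $\tilde\pi$. ∎

## Appendix C. Proof of Theorem 2

**Lower bound.** Fix $\beta,\varepsilon\in(0,\frac12)$. By hypothesis, $[m]$ is free. For large $n$, diffuseness makes the constant families $g^i_t=r_i$ admissible. Lemma 7(b) gives curves $G_i$ with
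$$\mathrm{DP}_{\Pi,r}(n)\ge\sup_{p\in K}\varphi\big((G_i(p_i))_i\big)-\varepsilon.$$

By responsiveness and Lemma 7(a), for large $n$ we have $G_i\le\varepsilon$ on $[0,a_i-2\beta]$ and $G_i\ge1-\varepsilon$ on $[b_i+2\beta,1]$. Replace $G_i$ by $(G_i-\varepsilon)/(1-2\varepsilon)$, clipped to $[0,1]$. This changes each curve by at most $\varepsilon$ and gives a member of $\mathcal G_{2\beta}$. Since $\varphi$ is $1$-Lipschitz in each coordinate,
$$\liminf_n\mathrm{DP}_{\Pi,r}(n)\ge\inf_{G\in\mathcal G_{2\beta}}\sup_{p\in K}\varphi\big((G_i(p_i))_i\big)-(m+1)\varepsilon.$$
Let $\varepsilon\to0$ and then $\beta\to0$.

**Upper bound.** Fix continuous curves $G_i$ and put $r_i(z)=G_i(|z|/n)$, where $|z|$ counts the yes votes. For any $\vec\pi\in\Pi^n$, the vote shares concentrate around $p=\frac1n\sum_jp(\pi_j)\in K$. Hoeffding's inequality and uniform continuity give
$$\mathrm{DP}_{\Pi,r}(n)\le\sup_{p\in K}\varphi\big((G_i(p_i))_i\big)+o(1).\tag{8}$$

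If $\Pi$ is strictly positive, put $M=\lceil n^{1/4}\rceil$ and use instead the deterministic rule
$$r_i(z)=1\iff(|z|\bmod M)<M\,G_i(|z|/n).$$
By $\kappa_3$, every nontrivial character $\chi$ of $\mathbb Z_M^m$ is nonconstant on $X$. If $\alpha>0$ is a lower bound on all probabilities, then
$$|\mathbb E_{\pi_j}\chi|^2\le1-\alpha^2\big(1-\cos(2\pi/M)\big).$$
Fourier inversion shows that the vector of residues $|P^i|\bmod M$ is within $M^m\exp(-\Omega(n/M^2))=o(1)$ of uniform. By concentration, replacing $G_i(|P^i|/n)$ by $G_i(p_i)$ changes the output only on an event of probability $o(1)$, or when the residue falls in a fixed set of $o(M)$ values. Thus (8) holds for this rule too.

Finally, for each $k$ choose $G^k\in\mathcal G_{1/k}$ with value at most $\theta+1/k$. Use $G^{k(n)}$ for $n$ agents, where $k(n)\to\infty$ slowly enough that the error in (8) vanishes. The resulting rule is anonymous, hence diffuse, and it is $(a,b)$-responsive by Hoeffding's inequality. Its likelihood has limit superior at most $\theta$, so by the lower bound it converges to $\theta$. ∎

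## Appendix D. Proof of Theorem 1

### D.1 Part 1

Number the literals by distinct integers $o(\ell)$ that decrease along edges. Put $h(\ell)=o(\ell)-o(\neg\ell)$, which is nonzero. Let $\ell,\ell'$ be distinct members of a minimal inconsistent set $C$. Then $\ell\to\neg\ell'$ and $\ell'\to\neg\ell$, so $h(\ell)+h(\ell')\ge1$.

Let $M=2m$ and $q_\ell=1/(1+M^{-h(\ell)})$, so that $q_\ell+q_{\neg\ell}=1$. Let $\ell_0$ minimize $h$ on $C$, and put $s=\max\{0,-h(\ell_0)\}$. Every other member of $C$ has $h\ge s+1$. Hence
$$\sum_{\ell\in C\setminus\{\ell_0\}}(1-q_\ell)<mM^{-s-1}=\tfrac12M^{-s}\le q_{\ell_0},\qquad\text{so}\qquad\sum_{\ell\in C}(1-q_\ell)<1.$$

Give proposition $i$ the quota $\sigma u_i+(1-\sigma)q_i$, where $q_i$ belongs to its positive literal. This rule is $\gamma$-responsive under $\Pi_\sigma$ with $\gamma=\min_\ell q_\ell$.

Every ground-truth vote violates some member of $C$. The ground-truth shares therefore satisfy $\sum_{\ell\in C}(1-s_\ell)\ge1$. So some $\ell\in C$ has $s_\ell\le q_\ell-\delta$, where $\delta>0$ depends only on $X$. By Hoeffding's inequality, this literal is accepted with probability at most $\exp(-2(1-\sigma)^2\delta^2n)$. An inconsistent outcome accepts all members of some $C$, so a union bound finishes the proof. ∎

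### D.2 Parts 2 and 3

Part 3 uses the following form of Jones's regularity lemma [10]; see also [1]. We include its proof.

**Lemma 8.** *For a finite $T\subset(0,1)$ and $D,\tau,\delta>0$ there is $N$, independent of $n$, with this property. For any $r_1,\dots,r_m:\{0,1\}^n\to[0,1]$ there is $J\subseteq[n]$ with $|J|\le N$ such that, for all $i$ and $t\in T$,*
$$\Pr_{z\sim\mathrm{Ber}(t)^J}\big[\mathrm{Inf}^D(r_i(z,\cdot);t)>\tau\big]\le\delta.$$

*Proof.* Let $\Psi(J)=\sum_{i,t}\sum_S2^{-|S\setminus J|}\hat r_i(S)^2$, with $t$-biased coefficients. It is nondecreasing in $J$ and at most $m|T|$. For $J'\supseteq J$, Parseval's identity writes the $(i,t)$ term of $\Psi(J')$ as
$$\mathbb E_z\sum_{S\cap J=\emptyset}2^{-|S\setminus J'|}\,\widehat{r_i(z,\cdot)}(S)^2.$$
Start with $J=\emptyset$. If the conclusion fails for $(i,t)$, add one influential agent for each bad $z$. This adds at most $2^{|J|}$ agents and raises $\Psi$ by at least $\delta\tau(t(1-t)/2)^D$. So the process stops after boundedly many steps. ∎

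We prove parts 2 and 3 together. Fix $\varepsilon\in(0,1)$.

**Step 1: Setup.** In part 3, put $\sigma=\gamma=\frac12\min_i\min\{a_i,1-b_i\}$. An $(a,b)$-responsive rule is then $\gamma$-responsive under $\Pi_\sigma$. In both parts, apply Lemma 7 to $\Pi_\sigma$ with $\beta=(1-\sigma)\gamma/2$, obtaining $T,D,\tau$. Every pair of propositions is free for $\Pi_\sigma$, since its projection has at least three points.

In part 2, put $J=\emptyset$. In part 3, take $J$ and $N\ge1$ from Lemma 8 with $\delta=1/(4m|T|)$, and put $\sigma_0=\min\{\sigma/|X|,\varepsilon/N\}$.

We check that $\mathrm{CH}(\Pi)\supseteq\Pi_\sigma$ in part 3 as well. Choose $\nu_x\in\Pi$ with $\nu_x(x)\ge1-\sigma_0$. Suppose some $\nu\in\Pi_\sigma$ lies outside their convex hull. Then some $w:X\to[0,1]$, attaining both $0$ and $1$, has $\mathbb E_\nu w>\mathbb E_{\nu_x}w$ for all $x$. All probabilities of $\nu$ are at least $\sigma_0$, so $\mathbb E_\nu w\le1-\sigma_0$. But $\mathbb E_{\nu_x}w\ge1-\sigma_0$ when $w(x)=1$, a contradiction.

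Uniformly over $z\in\{0,1\}^J$, responsiveness gives
$$r_i(z,y)\to0\ \text{ if all }y_j\le\sigma u_i+\beta,\qquad r_i(z,y)\to1\ \text{ if all }y_j\ge\sigma u_i+1-\sigma-\beta.\tag{9}$$
To see this, give the agents of $J$ the bias that appears as the bound. Each $z$ then has probability bounded away from $0$, because $|J|$ is bounded.

**Step 2: A curve for each literal.** For a literal $\ell$ on proposition $i$, put $t^\ell=t$ if $\ell$ is positive, and $t^\ell=1-t$ otherwise. Draw independent uniform $U_j\in[0,1]$ for $j\in J$. Let $z^{\ell,t}\in\{0,1\}^J$ be the column in which agent $j$ supports $\ell$ exactly when $U_j<t^\ell$. Put $g^\ell_t=r_i(z^{\ell,t},\cdot)$.

Each $z^{\ell,t}$ has law $\mathrm{Ber}(t)^J$. In part 3, a union bound lets us fix the $U_j$ so that all $2m$ families $(g^\ell_t)_t$ are admissible. In part 2, they are admissible for large $n$ by diffuseness. Let $G_\ell$ be the curves given by Lemma 7 for the agents outside $J$. Define
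$$h_\ell(s)=\begin{cases}G_\ell(\sigma u_i+(1-\sigma)s)&\text{if $\ell$ is positive},\\ 1-G_\ell(\sigma u_i+(1-\sigma)(1-s))&\text{if $\ell$ is negative}.\end{cases}$$
By (9) and Lemma 7(a), $h_\ell(0)\to0$ and $h_\ell(1)\to1$. So for large $n$, each $h_\ell$ takes the value $1/2$.

**Step 3: Choosing the ground truth.** We select $s\in[0,1]$, literals $\ell,\ell'$ on distinct propositions, and votes $x,x'\in X$. The vote $x$ will satisfy both literals and $x'$ will violate both. Call a literal *common* if both $x$ and $x'$ satisfy it.

Suppose $\kappa_2$ holds. Take its witnesses $x,x'$, and let $\ell,\ell'$ be the two literals true in $x$ and false in $x'$. Choose $s$ with $h_\ell(s)=1/2$. Let $E$ be the event that exactly one of $\ell,\ell'$ is accepted.

Suppose instead that $\kappa_2$ fails. Take a cycle in the entailment graph, and choose $s$ so that its first literal has value $1/2$. Follow the cycle until the value is next at most $1/2$. This gives an edge $\ell\to\ell'$ with $h_\ell(s)\ge1/2\ge h_{\ell'}(s)$. Let $C$ be a minimal inconsistent set containing $\ell$ and $\neg\ell'$. Choose $x\in X$ satisfying $C\setminus\{\neg\ell'\}$ and $x'\in X$ satisfying $C\setminus\{\ell\}$. Since $C$ is inconsistent, $x$ satisfies $\ell'$ and $x'$ violates $\ell$. Let $E$ be the event that $\ell$ is accepted and $\ell'$ is rejected.

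In both cases, an outcome in $E$ that accepts all common literals is inconsistent. Independent decisions with acceptance probabilities $h_\ell(s)$ and $h_{\ell'}(s)$ give $E$ probability at least $c$.

**Step 4: The adversary.** Let $i,i'$ be the propositions of $\ell,\ell'$. Apply Lemma 7(b) to this pair, with the families $g^\ell,g^{\ell'}$ and with $\pi=s\pi_x+(1-s)\pi_{x'}$. This gives random grid points $t_i,t_{i'}$ and distributions for the agents outside $J$.

Assign each $j\in J$ a vote in $X$ that agrees with both $z^{\ell,t_i}$ and $z^{\ell',t_{i'}}$. Such a vote exists:

- If $j$ must support both literals or neither, use $x$ or $x'$.
- If $j$ must support only $\ell$, then $t_i^\ell>t_{i'}^{\ell'}$. By Lemma 7(b), these two numbers are the probabilities of $\ell$ and $\ell'$ under a single distribution on $X$. So some vote satisfies $\ell$ and violates $\ell'$.
- The remaining case is symmetric.

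Suppose the agents in $J$ cast their assigned votes. By Lemma 7(b), $E$ has probability at least $c-\varepsilon$. Each common literal has ground-truth share $1$ under $\pi$, and $\|\pi_j-\pi\|_1\le\beta$. So (9) shows that all common literals are accepted with probability $1-o(1)$. The paradox therefore has probability at least $c-\varepsilon-o(1)$. Since $\varepsilon$ is arbitrary, this proves part 2.

In part 3, give each agent in $J$ a distribution from $\Pi$ that produces the assigned vote with probability at least $1-\sigma_0$. This costs at most $N\sigma_0\le\varepsilon$. Running the argument with $\varepsilon/2$ in place of $\varepsilon$ completes the proof. ∎

## Appendix E. Proofs of the Corollaries

### E.1 Proof of Corollary 3

*Part 1.* Choose two premise vectors that differ in one coordinate and have different values of $f$. The corresponding votes witness $\kappa_2$.

*Part 2.* Since $f$ is not affine, flipping some premise $i$ changes $f$ at one input and preserves it at another. The differences of $X$ thus include the unit vector $e_i$ and a vector $e_i\pm e_{k+1}$. They generate $e_{k+1}$, and then every unit vector. So $\kappa_3$ holds.

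For small $\beta$ and $G\in\mathcal G_\beta$, the function $G_{k+1}(p_{k+1})$ takes both values $0$ and $1$ on the convex set $K$. It therefore equals $1/2$ somewhere on $K$. At that point $\varphi=1/2$, because each premise vector has exactly one consistent conclusion.

*Part 3.* Theorem 2 applies, and part 2 gives $\theta\ge1/2$. We describe curves as functions of the ground-truth shares $s\in\mathrm{CH}(X)$.

Let $\gamma<1/(k+1)$, and choose $\delta>0$ with $(1-\gamma-\delta)/k\ge\gamma+2\delta$. Each premise curve is $0$ up to $1-\gamma-2\delta$ and $1$ from $1-\gamma-\delta$ on. The conclusion curve $H$ is $0$ up to $\gamma$, equals $1/2$ on $[\gamma+\delta,1-\gamma-\delta]$, and is $1$ from $1-\gamma$ on. Interpolate linearly elsewhere. Write $H=H(s_{k+1})$.

- If $H=1/2$, then $\varphi=1/2$.
- If $H>1/2$, every premise has $s_i\ge s_{k+1}>1-\gamma-\delta$ and is accepted. So $\varphi=1-H<1/2$.
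- If $H<1/2$, then $\sum_{i\le k}(1-s_i)\ge1-s_{k+1}>1-\gamma-\delta$. Some premise has $s_i<1-\gamma-2\delta$ and is rejected. So $\varphi=H<1/2$.

Hence $\theta=1/2$.

Now let $\gamma>1/(k+1)$. Mix uniformly the $k+1$ votes with at most one false premise. Each premise has share $k/(k+1)>1-\gamma$, and the conclusion has share $1/(k+1)<\gamma$. For small $\beta$, every $G\in\mathcal G_\beta$ has $\varphi=1$ at this point. So $\theta=1$. ∎

### E.2 Proof of Corollary 4

*Part 1.* Swapping two adjacent alternatives changes one proposition, so $\kappa_3$ holds. A linear map sends the relative interior of a convex set onto the relative interior of its image [11, Theorem 6.6]. So some $\pi^*$ in the relative interior of $\mathrm{CH}(\Pi)$ has $p(\pi^*)=\frac12\mathbf 1$. It has full support.

For large $n$, apply Lemma 5 to each $r_i$ at $t=1/2$ with small $\rho$. Replace the resulting $y^i$ by $\mathbf 1-y^i$ with probability $1/2$. By neutrality, this reflection multiplies each derivative $\partial_Sr_i$, $S\neq\emptyset$, by a fixed sign. The pair therefore stays flat, and now $\mathbb E\,r_i(y^i)=1/2$.

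Draw the $y^i$ independently and put $\pi_j=\pi^*+\Lambda_{[m]}((y^i_j-\frac12)_i)$, as in Lemma 7. By Lemma 6, the outcome can be made arbitrarily close to a uniformly random tournament. Exactly $k!$ of the $2^{\binom k2}$ tournaments are transitive, which proves part 1.

*Part 2.* We use the following inequality.

**Lemma 9.** *Let $w_{ab}=-w_{ba}\in[-1,1]$, and suppose that $w_{ac}\ge\min\{w_{ab},w_{bc}\}$ whenever $w_{ab},w_{bc}>0$. Orient the pairs of $k$ alternatives independently, with $a\succ b$ having probability $(1+w_{ab})/2$. The result is transitive with probability at least $k!/2^{\binom k2}$.*

*Proof.* Let $Z(w)$ be the sum over all rankings of $\prod_{a\succ b}(1+w_{ab})$. We must show $Z(w)\ge k!$. Group the rankings by their top alternative and use induction on $k$. This gives $Z(w)\ge(k-1)!\,V(w)$, where
$$V(w)=\sum_a\prod_{b\ne a}(1+w_{ab}).$$
It remains to show $V(w)\ge k$.

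Let $w^s$ be $w$ clipped to $[-s,s]$. It satisfies the same hypothesis. For all but finitely many $s>0$,
$$\frac{d}{ds}V(w^s)=\sum_{(a,b):\,w_{ab}>s}\Big[\prod_{c\ne a,b}(1+w^s_{ac})-\prod_{c\ne a,b}(1+w^s_{bc})\Big].$$
In each term $w^s_{ab}=s$, and we claim that $w^s_{ac}\ge w^s_{bc}$ for every $c$. If $w^s_{bc}>0$, apply the hypothesis to $(a,b,c)$. If $w^s_{ac}<0$, apply it to $(c,a,b)$. Otherwise $w^s_{ac}\ge0\ge w^s_{bc}$. So the derivative is nonnegative, and $V(w)\ge V(0)=k$. ∎

For an integer $L\ge1$, use the same curve for every pair. As a function of the ground-truth share $s_{ab}$, it accepts $a\succ b$ with probability $(1+w_{ab})/2$, where
$$w_{ab}=\min\Big\{1,\ \frac1L\log_2\frac1{2(1-s_{ab})}\Big\}\quad\text{for }s_{ab}\ge\tfrac12,\qquad w_{ba}=-w_{ab}.$$
Extend the curve by $0$ and $1$ to marginals outside the range of $\Pi_\sigma$. Since $u_i=1/2$, the associated randomized rule of Appendix C is anonymous and neutral. It is $2^{-L-1}$-responsive under $\Pi_\sigma$.

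Every mixture of rankings satisfies $1-s_{ac}\le(1-s_{ab})+(1-s_{bc})$. So $w_{ab},w_{bc}\ge\lambda>1/L$ implies $w_{ac}\ge\lambda-1/L$. For each $L$, take the matrix $w$ at a point of $\mathrm{CH}(X)$ that maximizes $\varphi$. Every limit point of these matrices as $L\to\infty$ satisfies the hypothesis of Lemma 9. By compactness, the maximum of $\varphi$ is at most $c_k+\varepsilon$ for large $L$, and this choice of $L$ does not depend on $\sigma$. Equation (8) completes the proof. ∎
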